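\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Var}{Var}

\title{BoxLift: Efficient Proper Learning of $k$ Disjoint Axis-Aligned Pieces Takes $k^{\Theta(\sqrt d)}$ Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that fit a low-degree polynomial on each of $k$ disjoint axis-aligned boxes include histograms, regression trees and non-overlapping rule sets. In one and two dimensions they can be learned efficiently with $O(k)$ pieces. The number of pieces that an efficient learner needs in a higher fixed dimension $d$ has been unknown. This paper introduces \textbf{BoxLift}, a method for turning labeling problems into regression instances, and uses it to show that the answer is $k^{\Theta(\sqrt d)}$ unless $\mathrm{NP}=\mathrm{RP}$. For every large $d$ there is an $\epsilon>0$ such that reaching loss $\epsilon$ with $k^{\sqrt d/60}$ arbitrary disjoint boxes is hard, even when $k$ boxes achieve an arbitrarily small constant loss. Dynamic programming over decision trees matches the best $k$-piece loss with $k^{\sqrt d+o(1)}$ pieces. When $k$ boxes fit the data exactly, we prove a lower bound of $k^{d^{\Omega(1)}}$ pieces. Consequently, for every $\eta>0$, penalized piecewise polynomial regression on $N$ points is hard to approximate within $N^{1-\eta}$ in some fixed dimension.
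\end{abstract}

\section{Introduction}

A predictor is easy to inspect when each input is governed by at most one rule, and each rule is a list of feature thresholds followed by a simple formula. Geometrically, such a predictor is a piecewise polynomial function on disjoint axis-aligned boxes. Its number of pieces controls both its readability and its sample complexity. On the line, dynamic programming finds the best model with $k$ pieces. In the plane the problem is NP-hard, but a constant factor more pieces restores tractability \cite{lsx}.

In higher dimensions the standard remedy is to optimize over decision trees, which takes polynomial time for fixed $d$ \cite{donoho,cg}. The published guarantees for this remedy use $k^{O(d)}$ pieces. It has been unclear whether such growth is a defect of trees or a cost that every efficient learner must pay. There is reason to suspect the former: if boxes may overlap, greedy covering fits a union of $k$ boxes with $O(k\log N)$ boxes in every fixed dimension \cite{behw}. We know of no published result that excludes a bound such as $k^{2}$, valid in all fixed dimensions, for disjoint boxes.

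This paper determines the optimal exponent up to an absolute constant, through three contributions. First, we prove a lifting theorem that converts a finite labeling problem into a regression instance, and converts any accurate model with few disjoint pieces back into a fractional labeling (Theorem~\ref{thm:lift}). Second, as our main result, we show that $k^{\sqrt d/60}$ pieces do not suffice for efficient learning, even on data that $k$ pieces fit almost perfectly (Theorem~\ref{thm:main}). For perfectly fitted data we obtain the exponent $d^{\Omega(1)}$ (Theorem~\ref{thm:exact}). Third, we confirm that the main result is tight, by showing that optimal trees need only $k^{\sqrt d+o(1)}$ leaves (Theorem~\ref{thm:dp}).

Thus, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method that outputs disjoint boxes improves on optimal trees by more than a constant factor in the exponent. The lower bounds use binary labels, so they also apply to classification by disjoint unions of boxes. As in \cite{lsx}, the boxes are not required to tile the space.

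\section{Background and Related Work}

\subsection{Piecewise Polynomial Regression and Optimal Trees}

The closest earlier work is that of Lokshtanov, Suri and Xue \cite{lsx}, who minimize squared error plus a penalty per piece for $d\le 2$. In the plane they prove NP-hardness and give a constant-factor approximation and a quasi-polynomial approximation scheme. Chatterjee and Goswami \cite{cg}, extending Donoho \cite{donoho}, compute optimal regression trees on lattices of any fixed dimension. They expect optimization over all rectangular partitions to be hard. Diakonikolas, Li and Voloshinov \cite{dlv} give fast merging algorithms with statistical guarantees.

Guarantees for trees come from binary space partitions. Disjoint boxes in $\R^3$ have such partitions of size $O(k^{3/2})$ \cite{py}, and box tilings of $\R^d$ have them of size $O(k^{(d+1)/3})$ \cite{hst}; see also \cite{dms}. Lower bounds in this literature constrain trees only. Ours constrain every efficient algorithm.

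\subsection{Hardness of Proper Learning}

Strong lower bounds on hypothesis size, such as those for DNF formulas \cite{abfkp}, let the dimension grow with the input. We keep it fixed. Like Hirahara \cite{hirahara}, we use random tables to make each choice of the learner expensive. Lemma~\ref{lem:closure} is an elementary dense model statement in the spirit of \cite{rttv}.

Our main reduction places long codes on 2-to-1 games, following \cite{dmr}. Its analysis uses a form of the ``It Ain't Over Till It's Over'' theorem \cite{moo}, as Bansal and Khot do \cite{bk}, and a regularity argument like that of \cite{jones}. Equalization by a fixed-point theorem appears in work on $d$-intervals \cite{kaiser} and on replicability \cite{cmy}. The reduction for exact fits uses a many-prover comparison in the style of Feige \cite{feige}.

\subsection{Projection Games and Correlation Bounds}

A \emph{projection game} is a distribution on the edges $e=(a,b)$ of a bipartite multigraph, together with a map $\pi_e$ from left labels to right labels for each edge. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(a))=\ell(b)$. The \emph{value} is the largest probability of satisfying a random edge. We use three published results.

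\begin{fact}[2-to-1 Games \cite{dkkms,kms}]\label{fact:2to1}
For every $\sigma>0$ there is an $n$ such that it is NP-hard to distinguish value at least $1-\sigma$ from value at most $\sigma$, for games in which each $\pi_e:[2n]\to[n]$ is exactly two-to-one.
\end{fact}

\begin{fact}[Label Cover \cite{almss,raz}]\label{fact:lc}
For every $\sigma\in(0,1/2)$ it is NP-hard to distinguish value $1$ from value at most $\sigma$, for games with $\sigma^{-O(1)}$ labels.
\end{fact}

For a function on a product probability space, let $f=\sum_S f_S$ be its Efron--Stein decomposition, and put $\Inf_i^{\le D}(f)=\sum_{S\ni i,\,|S|\le D}\|f_S\|_2^2$.

\begin{fact}[{Mossel \cite[Theorem 1.14, Proposition 1.15, Lemma 2.9]{mossel}}]\label{fact:mossel}
Let $(X,V)$ be a pair of finitely valued random variables whose support is a connected bipartite graph, and let $\eta>0$. There are $\gamma_0,\tau,D>0$ with the following property for all $n$. If $f,g$ take values in $[0,1]$, have means at least $\eta$, and $\Inf_j^{\le D}(f)\le\tau$ for all $j$, then $\E f(X_1,\dots,X_n)\,g(V_1,\dots,V_n)\ge\gamma_0$, where the $(X_j,V_j)$ are independent copies of $(X,V)$.
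\end{fact}

\section{Combinatorial Characterization of Disjoint Box Models}

\subsection{Box Models}

The dimension $d$ and the degree $p\ge0$ are constants throughout. A box is a product of $d$ intervals, which may be single points or unbounded. A distribution is a finite list of rational labeled points $(x,y)$ with rational probabilities.

\begin{definition}[Box Model]
A \textbf{$k$-piece model} is a function $f=\sum_j g_j\mathbf 1_{B_j}$ with at most $k$ terms, where the $B_j$ are pairwise disjoint boxes and the $g_j$ are polynomials of degree at most $p$. We write
\[
\loss(f)=\E(f(x)-y)^2,\qquad \err(f)=\Pr\big[|f(x)-y|\ge 2^{-p-1}\big].
\]
The least loss of a $k$-piece model is $\opt_k$.
\end{definition}

Since $\loss(f)\ge4^{-p-1}\err(f)$, it suffices to prove lower bounds on $\err$.

\subsection{Schemes, Selections and Profiles}

For $h\in[0,1]^d$ and $P\subseteq[d]$, write $h(P)=\sum_{c\in P}h_c$.

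\begin{definition}[Scheme]
A \textbf{scheme} is a finite set $U$ of \textbf{items}, with rational weights summing to $1$. Each item $u$ has a vector of \textbf{symbols} $s(u)\in\{0,\dots,M-1\}^d$ and a partition of $[d]$ into \textbf{groups}. One group $L(u)$, of size at least $3$, is its \textbf{anchor}.
\end{definition}

\begin{definition}[Selection]
A \textbf{selection of width $w$} on $U_0\subseteq U$ gives each $u\in U_0$ a set $S(u)\supseteq L(u)$ that is a union of groups $P$ of $u$, with $\sum_{P\subseteq S(u)}\min(|P|,3)\le w$. For distinct $u,v\in U_0$, some $c\in S(u)\cap S(v)$ must satisfy $s_c(u)\ne s_c(v)$.
\end{definition}

\begin{definition}[Profile]\label{def:profile}
Let $\cost_u(h)=\sum_P\min(h(P),2)$, summed over the groups of $u$. A \textbf{profile of cost $r$} on $U_0\subseteq U$ gives each $u\in U_0$ a vector $h^u\in[0,1]^d$ with $\cost_u(h^u)\le r$. For distinct $u,v\in U_0$, the coordinatewise minimum $h=\min(h^u,h^v)$ must satisfy at least one of:
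\begin{enumerate}
\item[(i)] $h(P)>2$ for some group $P$ of $u$ or of $v$;
\item[(ii)] $h_c=1$ and $s_c(u)\ne s_c(v)$ for some coordinate $c$.
\end{enumerate}
\end{definition}

Each item will become a cloud of data points. A selection lists the coordinates that the intended boxes fix. A profile records, on a logarithmic scale, how narrow the boxes of an arbitrary model are.

\subsection{From Schemes to Distributions}

Let $t=2^T$ and let $G=\{0,\dots,t-1\}$ be the set of \emph{digits}. For every nonempty $P\subseteq[d]$, draw a multiset $Z_P$ of $t^3$ independent uniform points of $G^P$. For an item $u$, let $\mathcal Z_u$ be the law of $z\in G^d$ when the restrictions $z|_P$ to the groups of $u$ are independent and uniform in $Z_P$. For every $z\in G^d$, define a point $x(u,z)$ by
\[
x_c(u,z)=(2p+3)\big(Mz_c+s_c(u)\big)+p+1 .
\]
Its \emph{guards} are the points obtained by adding one of $\pm1,\dots,\pm(p+1)$ to one coordinate in $L(u)$. We say that digit $i$ \emph{owns} the integers from $(2p+3)Mi$ to $(2p+3)M(i+1)-1$.

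The \emph{lifted distribution} draws $u$ by weight and $z\sim\mathcal Z_u$. With probability $1/2$ it outputs $x(u,z)$ with label $1$. Otherwise it outputs a uniformly chosen guard with label $0$. It can be written down in time polynomial in $t$ and the size of the scheme.

For $h\in\{0,1/T,\dots,1\}^P$, a \emph{cell of shape $h$} in $G^P$ is a product of dyadic intervals of lengths $t^{1-h_c}$. The cell is \emph{coarse} if $h(P)\le2$. A subset of $G^P$ is \emph{closed} if its complement is a union of coarse cells.

\begin{lemma}[Sampling]\label{lem:sample}
Fix $\epsilon_1>0$. For large $t$, with probability at least $0.9$, the following hold for every $P$.
\begin{enumerate}
\item[(a)] A cell of shape $h$ contains at most a fraction $2t^{-\min(h(P),2)}$ of $Z_P$.
\item[(b)] For every union of at most $(T+1)^d$ closed sets, the fractions of $Z_P$ and of $G^P$ that it contains differ by at most $\epsilon_1$.
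\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(T+1)^dt^2$ coarse cells, and each contains at least $t$ points of $Z_P$ in expectation. By Chernoff's bound, each exceeds twice its expectation with probability at most $e^{-t/3}$. Every other cell lies in a coarse cell with $h(P)=2$. This gives (a). There are at most $2^{(T+1)^{2d}t^2}$ sets as in (b), and by Hoeffding's inequality each fails with probability at most $2e^{-2\epsilon_1^2t^3}$.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
Assume the conclusions of Lemma~\ref{lem:sample}. Fix an item $u$ and at most $(T+1)^d$ sets $A_i\subseteq G^d$. There are sets $\bar A_i\subseteq G^d$ such that:
\begin{enumerate}
\item[(a)] the uniform measure of $\bigcup_i\bar A_i$ is at least $\mathcal Z_u(\bigcup_iA_i)-d\epsilon_1$;
\item[(b)] if $z^*\in\bar A_i$, and a shape $h$ has $h(P)\le2$ for all groups $P$ of $u$, then the cell of shape $h$ containing $z^*$ meets $A_i$.
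\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_m$ be the groups of $u$, and put $A_i^0=A_i$. Let $A_i^j$ consist of those $z$ with the following property: for every coarse cell $C\subseteq G^{P_j}$ containing $z|_{P_j}$, some point of $A_i^{j-1}$ lies in $C$ on $P_j$ and equals $z$ off $P_j$. Put $\bar A_i=A_i^m$. Applying the definition for $j=m,\dots,1$ in turn proves (b).

We have $A_i^j\supseteq A_i^{j-1}$, and every section of $A_i^j$ obtained by fixing the coordinates off $P_j$ is closed. Let $\mathcal Z^j$ be $\mathcal Z_u$ with its factors on $P_1,\dots,P_j$ replaced by uniform ones. Lemma~\ref{lem:sample}(b), applied to each section, gives
\[
\mathcal Z^j\Big(\bigcup_iA_i^j\Big)\ge\mathcal Z^{j-1}\Big(\bigcup_iA_i^j\Big)-\epsilon_1\ge\mathcal Z^{j-1}\Big(\bigcup_iA_i^{j-1}\Big)-\epsilon_1 .
\]
As $m\le d$, part (a) follows.
\end{proof}

Different items live on different sparse sets of digit vectors. The closure lets us examine all of them from one common point $z^*$.

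\begin{theorem}[Lifting]\label{thm:lift}
Fix $r$ and $\epsilon>0$, and let $t$ exceed a sufficiently large constant.
\begin{enumerate}
\item[(a)] If there is a selection of width $w$ on a set of weight at least $1-\delta$, then the indicator of some union of at most $|U|t^w$ disjoint boxes has loss at most $\delta$.
\item[(b)] With probability at least $0.9$, the following holds. If some $t^{r-1}$-piece model $f$ has
\[
\err(f)\le\frac{\epsilon}{4d(d+2)(p+1)},
\]
then there is a profile of cost $r$ on a set of weight at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $u\in U_0$ and $z$ in the support of $\mathcal Z_u$, take the box that agrees with $x(u,z)$ on $S(u)$ and is unrestricted elsewhere. Each item yields at most $t^w$ distinct boxes, and these are disjoint. Boxes of different items are disjoint because they fix a common coordinate with different symbols.

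Consider a guard of $x(u,z)$, with $u\in U_0$, displaced in coordinate $c$. That coordinate is not congruent to $p+1$ modulo $2p+3$. So the guard lies in no box that fixes $c$, and in particular in no box of $u$. If it lay in a box that does not fix $c$, then so would $x(u,z)$, contradicting disjointness. Hence only items outside $U_0$ contribute to the loss.

(b) Put $\epsilon_1=\epsilon/(d+2)$ and assume the conclusions of Lemma~\ref{lem:sample}.

\emph{Clean pairs.} Call $(u,z)$ \emph{clean} if $f$ differs by less than $2^{-p-1}$ from $1$ at $x(u,z)$, and from $0$ at all its guards. A random pair fails to be clean with probability at most $4d(p+1)\err(f)\le\epsilon_1$.

If $(u,z)$ is clean, then $x(u,z)$ lies in a box $B$ of $f$. For $c\in L(u)$, take $x(u,z)$ and its $p+1$ guards on either side in coordinate $c$. The $(p+1)$-st finite difference of $f$ on these points is nonzero, since the absolute values of its coefficients sum to $2^{p+1}$. So $B$ does not contain all of them. Therefore all integers in the side $B_c$ are owned by a single digit.

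\emph{Cells.} For a box $B$ of $f$ and a coordinate $c$, consider the digits that own an integer of $B_c$. At most two of them also own an integer outside $B_c$; make these singletons. The others form an interval, which we split into at most $2T$ dyadic intervals. Taking products gives at most $(2T+2)^d$ \emph{cells of $B$}. They have the following property:
\begin{quote}
$(*)$ If a cell of $B$ has shape $h$ with $h_c<1$, then $B_c$ contains every integer owned by a digit in the $c$-th side of the cell.
\end{quote}
For each shape $h$ with $\cost_u(h)\le r$, let $A_{u,h}$ be the set of $z$ such that $(u,z)$ is clean and $z$ lies in a cell of shape $h$ of the box containing $x(u,z)$.

By Lemma~\ref{lem:sample}(a), a cell whose shape has $\cost_u>r$ has $\mathcal Z_u$-measure at most $2^dt^{-r}$. All such cells of all boxes have total measure at most $(4T+4)^d/t\le\epsilon_1$. Hence $\E_u\,\mathcal Z_u(\bigcup_hA_{u,h})\ge1-2\epsilon_1$.

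\emph{The profile.} Apply Lemma~\ref{lem:closure} to each item and average over a uniform point of $G^d$. We obtain a point $z^*$ for which the set
$U_0=\{u:z^*\in\bigcup_h\bar A_{u,h}\}$
has weight at least $1-(d+2)\epsilon_1=1-\epsilon$. For $u\in U_0$, choose $h^u$ with $z^*\in\bar A_{u,h^u}$.

Suppose that $u,v\in U_0$ and $h=\min(h^u,h^v)$ satisfy neither (i) nor (ii). By Lemma~\ref{lem:closure}(b), the cell of shape $h$ containing $z^*$ contains some $z\in A_{u,h^u}$ and some $z'\in A_{v,h^v}$. Let $B$ and $B'$ be the boxes containing $x(u,z)$ and $x(v,z')$.

Fix a coordinate $c$, and assume by symmetry that $h_c=h_c^u$. The $c$-th side of the cell of $B$ containing $z$ then also contains $z'_c$. If $h_c<1$, property $(*)$ gives $x_c(v,z')\in B_c$. If $h_c=1$, then $z_c=z'_c$ and $s_c(u)=s_c(v)$, so $x_c(u,z)=x_c(v,z')$. In both cases $B_c$ meets $B'_c$.

Thus $B$ meets $B'$, and disjointness forces $B=B'$. Every cell of this box has singleton sides on $L(u)$. So $h(L(u))=|L(u)|\ge3$, and (i) holds after all.
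\end{proof}

\section{Theory of Hardness for Disjoint Box Models}

\subsection{Formal Problem Statement}

\begin{problem}[$\mathrm{Gap}(\alpha,\delta,\epsilon)$]
Given a distribution on $\R^d\times\{0,1\}$ and an integer $k$, distinguish two cases. In the YES case, the indicator of some union of at most $k$ disjoint boxes has loss at most $\delta$. In the NO case, every $k^\alpha$-piece model has $\err>\epsilon$.
\end{problem}

Below, \emph{hard} means NP-hard under randomized reductions. Hardness passes to higher dimensions by appending zero coordinates.

\begin{corollary}[Reduction Principle]\label{cor:red}
Suppose it is NP-hard to distinguish schemes in dimension $d$ that have a selection of width $w$ on weight at least $1-\delta$ from those that have no profile of cost $r$ on weight at least $1-\epsilon$. Then $\mathrm{Gap}\big(\frac{r-1}{w+1},\delta,\epsilon'\big)$ is hard, where $\epsilon'>0$ depends only on $\epsilon,d,p$.
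\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lift} with the least admissible power of two $t\ge|U|$, and put $k=t^{w+1}$.
\end{proof}

\subsection{Agreement on a Projective Plane}\label{sec:agree}

Fix a prime $q$ and put $r=q/5$. Let $\Pi$ be the point set of the projective plane of order $q$. The plane has $q^2+q+1$ points and as many lines. Each line has $q+1$ points, each point is on $q+1$ lines, and distinct lines share exactly one point.

Let $\Delta$ be the simplex of distributions on $K=q^2$ \emph{colors}. Put $\beta=1/(4q(q+1))$, fix an integer $M_0>K/\beta$, and let $\Lambda$ be the set of points of $\Delta$ whose coordinates are multiples of $1/M_0$. For a line $L$, a tuple $(\lambda_c)_{c\in L}$ of points of $\Lambda$ is \emph{close} if its pairwise $\ell_1$ distances are at most $2\beta$.

\begin{definition}[Signature]
A \textbf{signature} is a tuple $(L,H,F,X)$. Here $L$ is a line, $F\subseteq H$ are sets of at most $r$ colors, and $X$ is a set of at most $(q+1)r$ lines other than $L$. Signatures $(L,H,F,X)$ and $(L',H',F',X')$ with $L\ne L'$ are \textbf{compatible} if
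\[
L'\in X,\quad\text{or}\quad L\in X',\quad\text{or}\quad F\cap H'\ne\emptyset,\quad\text{or}\quad F'\cap H\ne\emptyset .
\]
\end{definition}

\begin{lemma}[No Agreement]\label{lem:agree}
Assign to every line $L$ and close tuple $(\lambda_c)_{c\in L}$ a signature $(L,H,F,X)$ with $F\subseteq\bigcup_c\supp\lambda_c$. Then there are two distinct lines, with close tuples that agree at their common point, whose signatures are not compatible.
\end{lemma}

\begin{proof}
For $\mu\in\Delta$, let $R_\mu$ be the distribution on $\Lambda$ that gives $\lambda$ a probability proportional to
\[
\max(\beta-\|\mu-\lambda\|_1,0)\prod_{\kappa\in\supp\lambda}\mu_\kappa .
\]
Rounding $\mu$ within its own face of $\Delta$ shows that some weight is positive. So $R_\mu$ is defined and continuous in $\mu$. Draw $\lambda_c\sim R_\mu$ independently for all $c\in\Pi$. Every line $L$ receives a close tuple, and hence a random signature $(L,H_L,F_L,X_L)$.

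Let $\phi_\kappa(\mu)$ be the average over $L$ of $\Pr[\kappa\in F_L]$. These functions are continuous, their sum is at most $r$, and $\phi_\kappa(\mu)=0$ whenever $\mu_\kappa=0$. Put $\psi_\kappa=\max_j\phi_j-\phi_\kappa$ and $\Psi=\sum_\kappa\psi_\kappa$. By Brouwer's theorem, the map $\mu\mapsto(\mu+\psi(\mu))/(1+\Psi(\mu))$ has a fixed point, at which $\psi=\Psi\mu$.

Suppose that $\Psi>0$ there. A color maximizing $\phi_\kappa$ has $\psi_\kappa=0$, hence $\mu_\kappa=0$, hence $\phi_\kappa=0$. Then all $\phi_j$ vanish and $\Psi=0$, a contradiction. So the $\phi_\kappa$ are all equal, and each is at most $r/K$. Fix this $\mu$.

Choose a uniform ordered pair of distinct lines $L,L'$. Then $\Pr[L'\in X_L]\le r/q$. To bound $\E|F_L\cap H_{L'}|$, write $\Pr[\kappa\in F_L,\kappa\in H_{L'}]$, for fixed lines, as a product of probabilities plus a covariance. Averaged over the lines and summed over $\kappa$, the products contribute at most
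\[
\frac{|\Pi|}{|\Pi|-1}\cdot\frac rK\cdot r\le\frac{2r^2}{q^2}.
\]
The two indicators share only the variable $\lambda_c$ at the common point $c$. So their covariance is at most the mean of the variances of their conditional expectations given $\lambda_c$. Given either line, $c$ is uniform on it. By independence, an indicator $g$ satisfies $\sum_c\Var\E[g\mid\lambda_c]\le\Var g\le\E g$. The covariances therefore contribute at most $r/(q+1)$.

By symmetry, the two signatures are compatible with probability at most $4r/q+4r^2/q^2=24/25$.
\end{proof}

\subsection{Correlated Strings with Few Colors}\label{sec:strings}

Fix a line $L$ and a close tuple $(\lambda_c)_{c\in L}$. The laws $\lambda_c^{\otimes2}$ on pairs of colors are within total variation distance $2\beta$ of each other. Their pointwise minimum thus has mass at least $1-2q\beta>q/(q+1)$. Let $\omega$ be this minimum, normalized. Then
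\[
\lambda_c^{\otimes2}=\frac q{q+1}\,\omega+\frac1{q+1}\,\rho_c ,
\]
where $\rho_c$ is a distribution with the same support as $\lambda_c^{\otimes2}$.

Given two-to-one maps $\pi_c:[2n]\to[n]$, we generate strings $\xi^c\in[K]^{2n}$ for $c\in L$. \emph{Block $j$} of $\xi^c$ is the pair of entries indexed by $\pi_c^{-1}(j)$, in increasing order. Independently for each $j\in[n]$, draw a pair $\zeta_j\sim\omega$ and two uniform points $o_j,o'_j\in L$, all independent. Then:
\begin{itemize}
\item if $c=o'_j$, block $j$ of $\xi^c$ is a fresh sample from $\lambda_c^{\otimes2}$;
\item if $c=o_j\ne o'_j$, it is a fresh sample from $\rho_c$;
\item otherwise it equals $\zeta_j$.
\end{itemize}
Each $\xi^c$ has law $\lambda_c^{\otimes2n}$. In each block, all but two of the strings coincide.

\begin{lemma}[Hitting]\label{lem:hit}
For every $\eta>0$ there are $C_0,\gamma>0$, depending only on $q$ and $\eta$, with the following property. To every $\lambda\in\Lambda$ and every set $A$ with $\lambda^{\otimes2n}(A)\ge\eta$ one can assign a set $I(\lambda,A)\subseteq[2n]$ of size at most $C_0$. Whenever $\lambda_c^{\otimes 2n}(A_c)\ge\eta$ for all $c\in L$ and the sets $\pi_c(I(\lambda_c,A_c))$ are pairwise disjoint,
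\[
\Pr[\xi^c\in A_c\text{ for all }c\in L]\ge\gamma .
\]
\end{lemma}

\begin{proof}
Put $m=q+1$. For a close tuple and a point $c$, define a pair $(X,V)$ as follows. With probability $1/m$, let $V=*$ and $X\sim\rho_c$. Otherwise let $X=V\sim\omega$. The support is connected, since $*$ is adjacent to every value of $X$. Only finitely many such pairs arise. Take $\gamma_0,\tau,D$ from Fact~\ref{fact:mossel}, valid for all of them and for means at least $\min(\eta/2,1/(2m))$.

\emph{Choice of $I$.} Put $\Stab(f)=\sum_S2^{-|S|}\|f_S\|_2^2$ and $\tau'=\eta\tau/4^{D+1}$. Consider all functions $f$ obtained from $\mathbf 1_A$ by substituting fixed colors of $\supp\lambda$ on some set $I\subseteq[2n]$. Choose one maximizing
\[
\E f+\tfrac\eta2\Stab(f)-\tau'|I|,
\]
and let $I(\lambda,A)=I$. The maximum is at least $\eta$, and $\Stab(f)\le1$. Hence $\E f\ge\eta/2$ and $|I|\le C_0:=1/\tau'$.

Fixing a further coordinate $i$ at random preserves the mean on average, and raises $\Stab$ on average by $\sum_{S\ni i}2^{-|S|}\|f_S\|_2^2$. Maximality therefore gives $\Inf_i^{\le2D}(f)\le2\cdot4^D\tau'/\eta=\tau/2$. For any grouping of the coordinates into pairs, each block then has $\Inf^{\le D}$ at most $\tau$. Let $f_c$ and $I_c$ be the function and set chosen for $A_c$.

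\emph{Hitting the restricted functions.} Condition on any values of all the $o'_j$. For $c\ne o'_j$, put $V^c_j=*$ if $c=o_j$, and $V^c_j=\zeta_j$ otherwise. For $c=o'_j$, generate block $j$ of $\xi^c$ together with $V^c_j$ as a fresh copy of $(X,V)$. For each $c$, the blocks of $(\xi^c,V^c)$ are now independent copies of $(X,V)$. Given all the $V^c$, the strings are independent, and the law of $\xi^c$ depends only on $V^c$.

The event $\E[f_c\mid V^c]<\gamma_0$ has probability less than $1/(2m)$. Otherwise its indicator $g$ would contradict Fact~\ref{fact:mossel}, because $\E f_cg<\gamma_0$. A union bound gives $\E\prod_cf_c(\xi^c)\ge\gamma_0^m/2$.

\emph{Undoing the restrictions.} By disjointness, with probability at least $m^{-mC_0}$ we have $o'_j=c$ for all $c$ and all $j\in\pi_c(I_c)$. Given such values of $o'$, the entries $\xi^c_i$ with $i\in I_c$ are independent of each other and of all remaining entries. The functions $f_c$ do not depend on them. They equal the substituted colors with probability at least $M_0^{-mC_0}$. So $\gamma=(mM_0)^{-mC_0}\gamma_0^m/2$ works.
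\end{proof}

\subsection{Computational Complexity of Nearly Exact Fitting}

\begin{theorem}[Main Lower Bound]\label{thm:main}
For every sufficiently large $d$ and every $p$ there is an $\epsilon>0$ such that $\mathrm{Gap}(\sqrt d/60,\delta,\epsilon)$ is hard for every $\delta>0$.
\end{theorem}

\begin{proof}
We build a scheme from a game as in Fact~\ref{fact:2to1}, with $\sigma$ chosen last. Its coordinates are the points of $\Pi$ and the $K$ colors, so its dimension is $2q^2+q+1$.

\emph{The scheme.} A \emph{query} is a tuple $(c,\lambda,a,\xi)$, where $c\in\Pi$, $\lambda\in\Lambda$, $a$ is a left vertex, and $\xi\in(\supp\lambda)^{2n}$. Consider this experiment.
\begin{enumerate}
\item Draw the right endpoint $b$ of a random edge. For every $c\in\Pi$, independently draw an edge $e_c=(a_c,b)$ conditioned on that endpoint.
\item Draw a line $L$ and a close tuple $(\lambda_c)_{c\in L}$, uniformly among the $J=J(q)$ possibilities.
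\item Generate $(\xi^c)_{c\in L}$ as in Section~\ref{sec:strings}, with $\pi_c=\pi_{e_c}$.
\item Output $L$ and the queries $(c,\lambda_c,a_c,\xi^c)$ for $c\in L$.
\end{enumerate}
The items are the possible outputs, weighted by their probabilities. There are polynomially many, since $q$ and $n$ are constants. The anchor of an item $u$ is its line $L$, and its other groups are singletons. Its symbol at $c\in L$ is its query at $c$. Its symbol at each color of $N(u)=\bigcup_c\supp\lambda_c$ is a name unique to $u$. All other symbols equal a common blank.

\emph{Completeness.} Suppose that $\ell$ satisfies a fraction $1-\sigma$ of the edges. Give the query $(c,\lambda,a,\xi)$ the color $\xi_{\ell(a)}$. With probability at least $1-(q+1)\sigma$, all edges $e_c$ with $c\in L$ are satisfied. The colors of the output queries then all come from block $\ell(b)$, so they take at most four values.

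Let $U_0$ be the set of items whose queries have at most four colors. Let $S(u)$ consist of the line of $u$ and these colors. The width is at most $3+4=7$. The lines of two distinct items share a point. If their symbols agree there, they share a query. Its color then lies in both selected sets, and each item carries its own name at that color. So $S$ is a selection.

\emph{Signatures and types.} Now suppose that the game has value at most $\sigma$, and that there is a profile of cost $r=q/5$ on a set $U_0$ of weight at least $1-\epsilon_0$. We choose $\epsilon_0$ below. For $u\in U_0$ with line $L$, put
\[
H=\{\kappa:h^u_\kappa=1\},\qquad F=H\cap N(u),\qquad X=\{L'\ne L:h^u(L'\setminus L)\ge1\}.
\]
The entries of $h^u$ outside $L$ sum to at most $r$, and each point is on $q+1$ lines. So $(L,H,F,X)$ is a signature.

Let $u,v\in U_0$ share a query and have distinct lines $L,L'$. We claim that their signatures are compatible. Condition (i) of Definition~\ref{def:profile} can hold only for the group $L$ or $L'$, and it then gives $L\in X'$ or $L'\in X$. Condition (ii) at a point of $\Pi$ requires a point on exactly one of the two lines, and gives the same conclusion. Condition (ii) at a color puts that color in $F\cap H'$ or in $F'\cap H$.

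The \emph{type} of a query is the set of signatures of the items of $U_0$ that contain it. Two signatures with distinct lines in the type of a query are therefore compatible. The number of possible types is bounded in terms of $q$; let $\eta$ be the reciprocal of this bound. For each $(c,\lambda,a)$, choose a most likely type $\theta_{c,\lambda,a}$ under $\xi\sim\lambda^{\otimes2n}$. Let $A_{c,\lambda,a}$ be the set of strings giving that type. Its measure is at least $\eta$.

\emph{Decoding.} Take $C_0,\gamma$ from Lemma~\ref{lem:hit}, and put $I(a)=\bigcup_{c,\lambda}I(\lambda,A_{c,\lambda,a})$. Then $|I(a)|\le C_1:=|\Pi||\Lambda|C_0$. For $c\ne c'$ in step 1,
\[
\Pr\big[\pi_{e_c}(I(a_c))\cap\pi_{e_{c'}}(I(a_{c'}))\ne\emptyset\big]\le C_1^2\sigma .
\]
To see this, label each $a$ by a random element of $I(a)$. Label each $b$ by independently drawing an edge $(a',b)$ and projecting a random element of $I(a')$. Use arbitrary labels when a set is empty. The expected value of this labeling is at least the displayed probability divided by $C_1^2$.

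Set $\epsilon_0=\gamma/(4J)$, which depends only on $q$. Choose $\sigma$ so that $|\Pi|^2C_1^2\sigma\le1/2$ and $(q+1)\sigma\le\delta$. By a union bound and Markov's inequality, some outcome of step 1 has both of these properties:
\begin{itemize}
\item the sets $\pi_{e_c}(I(a_c))$, for $c\in\Pi$, are pairwise disjoint;
\item for every outcome of step 2, the output lies outside $U_0$ with probability less than $\gamma$.
\end{itemize}

Fix this outcome. For every line and close tuple, Lemma~\ref{lem:hit} now supplies an output in $U_0$ whose query at each $c$ has type $\theta_{c,\lambda_c,a_c}$. Assign its signature to that line and tuple. If tuples on distinct lines agree at the common point $c$, both signatures belong to $\theta_{c,\lambda_c,a_c}$, so they are compatible. This contradicts Lemma~\ref{lem:agree}. Hence no such profile exists.

\emph{Parameters.} Corollary~\ref{cor:red} gives the exponent $(q/5-1)/8$, with $\epsilon$ independent of $\delta$. Take the largest prime $q$ with $2q^2+q+1\le d$. By the prime number theorem, $q=(1-o(1))\sqrt{d/2}$. Since $40\sqrt2<60$, the theorem follows.
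\end{proof}

The reduction maps satisfiable games to instances of loss zero. So Theorem~\ref{thm:main} extends to $\delta=0$ given the version of Fact~\ref{fact:2to1} with perfect completeness, as conjectured in \cite{khot}. The next result does not use that version.

\subsection{Computational Complexity of Exact Fitting}

\begin{theorem}[Exact Lower Bound]\label{thm:exact}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $d$ and every $p$, $\mathrm{Gap}(d^{c_0},0,\epsilon)$ is hard for some $\epsilon>0$.
\end{theorem}

\begin{proof}
In this proof $r\ge2$ is an arbitrary integer and $q$ is a prime between $8r^3$ and $16r^3$. Take a game from Fact~\ref{fact:lc} with $\sigma=1/(8r^3)$ and left label set $[m]$. The coordinates are $\Pi\cup(\Pi\times[m])$, so there are $r^{O(1)}$ of them.

\emph{The scheme.} There are two kinds of items, each of total weight $1/2$. Groups not mentioned are singletons, and symbols not mentioned are blank.
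\begin{itemize}
\item A \emph{test} consists of a uniform line $L$ and edges $e_c=(a_c,b)$ for $c\in L$, drawn as in step 1 above. Its anchor is $L$. Each nonempty set $P_j=\{(c,i):c\in L,\ \pi_{e_c}(i)=j\}$ is a group. Its symbol is $a_c$ at $c\in L$, and its own name on $L\times[m]$.
\item A \emph{probe} $(L',c,a)$ consists of a uniform line $L'$, a uniform $c\in L'$, and the left endpoint $a$ of a random edge. Its anchor is $L'$. Its symbol is $a$ at $c$, and its own name on $L'\setminus\{c\}$ and on $\{c\}\times[m]$.
\end{itemize}

\emph{Completeness.} If $\ell$ satisfies every edge, let tests select $L\cup P_{\ell(b)}$ and let probes select $L'\cup\{(c,\ell(a))\}$. The width is at most $6$. The lines of two distinct items share a point $c$. If their symbols agree there, the symbol is a vertex $a$. Both items then select $(c,\ell(a))$, where their names differ.

\emph{Soundness.} Suppose that the value is at most $\sigma$, and that there is a profile of cost $r$ on a set $U_0$ of weight at least $19/20$. Put $h^u=0$ outside $U_0$. Draw a test $u$, a uniform $c\in L$, and a uniform line $L'\ne L$ through $c$. Then $v=(L',c,a_c)$ is a random probe. Both items lie in $U_0$ with probability at least $4/5$.

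Given $u$, the line $L'$ is uniform among the other lines, so $\Pr[h^u(L'\setminus L)\ge1]\le r/q$. Put $W=(L\setminus\{c\})\cup((L\setminus\{c\})\times[m])$. Given $v$, the set $W$ is uniform among $q$ disjoint sets outside $L'$, so $\Pr[h^v(W)\ge1]\le r/q$.

Suppose that both items lie in $U_0$ and neither of these two events occurs. Then (i) can hold only for a group $P_j$, and (ii) only in $\{c\}\times[m]$. In either case some $j$ satisfies
\begin{equation}\label{eq:agree}
h^u(P_j)\ge1\qquad\text{and}\qquad h^v\big(P_j\cap(\{c\}\times[m])\big)\ge1 .
\end{equation}
Let $R_u=\{j:h^u(P_j)\ge1\}$, so that $|R_u|\le r$. Define subprobability vectors on the left and right labels by
\[
\nu_{c,a}(i)=\frac1{r(q+1)}\sum_{L'\ni c}h^{(L',c,a)}_{(c,i)},\qquad
\bar\nu_u=\frac1{q+1}\sum_{c\in L}\pi_{e_c}(\nu_{c,a_c}),
\]
where $\pi(\nu)$ denotes the image measure. By \eqref{eq:agree},
\[
\E\,\bar\nu_u(R_u)\ge\frac1r\cdot\frac q{q+1}\Big(\frac45-\frac{2r}q\Big)\ge\frac1{2r}.
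\]
The Cauchy--Schwarz inequality gives $\E\|\bar\nu_u\|_2^2\ge1/(4r^3)$.

On the other hand, for $c\ne c'$ the expected inner product of $\pi_{e_c}(\nu_{c,a_c})$ and $\pi_{e_{c'}}(\nu_{c',a_{c'}})$ is at most $\sigma$. Indeed, it is at most the expected value of the following labeling. Label $a$ from $\nu_{c,a}$, and label $b$ by projecting a sample of $\nu_{c',a'}$ along a random edge $(a',b)$, assigning any missing mass arbitrarily. Expanding the square gives $\E\|\bar\nu_u\|_2^2\le1/(q+1)+\sigma<1/(4r^3)$, a contradiction.

Corollary~\ref{cor:red} gives the exponent $(r-1)/7$ in dimension $r^{O(1)}$.
\end{proof}

\section{Approximately Optimal Learning Algorithms}

\subsection{Refining Disjoint Boxes into a Tree}

We work on the grid spanned by the coordinates of the $N$ support points. A \emph{tree} cuts this grid recursively along one coordinate at a time, and a \emph{tree model} has one polynomial per leaf. The next proof uses rounds of balanced cuts, as in \cite{py,dms}, with the number of cuts in each direction adapted to the boxes that remain.

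\begin{lemma}[Refinement]\label{lem:refine}
For any $k\ge2$ disjoint grid boxes, some tree with at most $k^{\sqrt d}\,2^{O(\sqrt{\log k})}$ leaves has every leaf inside one box or outside all of them.
\end{lemma}

\begin{proof}
If a box $B$ meets a grid box $Q$, its \emph{pattern} in $Q$ is $\{i:Q_i\not\subseteq B_i\}$. Patterns can only shrink when $Q$ shrinks. Two disjoint boxes meeting $Q$ have disjoint sides in some coordinate, and this coordinate lies in both patterns.

Suppose that at least two boxes meet $Q$, and let $S_0$ be a smallest pattern. Put $\chi=\mathbf 1_{S_0}$ if $|S_0|\le\sqrt d$, and otherwise put $\chi_i=1/|S_0|$ for all $i$. Then $\sum_i\chi_i\le\sqrt d$, and $\chi(S)\ge1$ for every pattern $S$ present.

Let $s=\lceil\sqrt{\log_2k}\rceil$ and $t=2^{s+1}$. One \emph{round} cuts $Q$ along the coordinates $i=1,\dots,d$ in turn. In a current region, call a box \emph{$S$-active} if it meets the region and has pattern $S$ both there and in $Q$. For $S\ni i$, each of the $n_S$ such boxes has one or two boundaries in coordinate $i$ strictly inside the region. Sort these boundaries and cut at every $(\lfloor n_S/t^{\chi_i}\rfloor+1)$-st one. This takes at most $2t^{\chi_i}$ cuts, and leaves at most $n_S/t^{\chi_i}$ $S$-active boxes in each slab.

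Doing so for all $S\ni i$ creates at most $2^{d+1}t^{\chi_i}$ slabs. The round thus produces at most $2^{d(d+1)}t^{\sqrt d}$ regions. In each, the number of $S$-active boxes has fallen by a factor of at least $t^{\chi(S)}\ge t$.

Let $\Phi(Q)$ be the sum of $t^{|S|}$ over the boxes meeting $Q$, where $S$ is the pattern of the box. In a new region, boxes with unchanged patterns contribute at most $\Phi(Q)/t$, and so do boxes with smaller patterns. Each round therefore divides $\Phi$ by at least $t/2=2^s$. Initially $\Phi\le kt^d$. So after at most $(\log_2k)/s+2d+1$ rounds every region meets at most one box, which $2d$ further cuts isolate. The binary logarithm of the number of leaves is at most
\[
\big(\sqrt d\,(s+1)+d(d+1)\big)\Big(\frac{\log_2k}s+2d+1\Big)+\log_2(2d+1)=\sqrt d\log_2k+O(\sqrt{\log k}).\qedhere
\]
\end{proof}

\subsection{Optimal Tree Models}

Algorithm~\ref{alg:dp} is the dynamic program of \cite{donoho,cg}, with a budget on the number of leaves.

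\begin{algorithm}[h]
\caption{Best Tree Model with a Leaf Budget}\label{alg:dp}
\begin{algorithmic}[1]
\Require Distribution with $N$ support points, integer $k\ge2$
\Ensure Tree model with loss at most $\opt_k$
\State $k'\gets$ the smaller of $N$ and the bound in Lemma~\ref{lem:refine}
\For{each grid box $Q$, in order of increasing size}
\State $V(Q,1)\gets$ the least weighted squared error of one polynomial on $Q$
\For{$j=2$ to $k'$}
\State $V(Q,j)\gets$ the minimum of $V(Q,1)$ and of $V(Q',i)+V(Q'',j-i)$
\Statex \hspace{6em} over all cuts of $Q$ into $Q',Q''$ and all $1\le i<j$
\EndFor
\EndFor
\State \Return a tree model attaining $V(\text{whole grid},k')$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Guarantee]\label{thm:dp}
Algorithm~\ref{alg:dp} runs in polynomial time and returns a model with at most $k^{\sqrt d+o(1)}$ pieces and loss at most $\opt_k$.
\end{theorem}

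\begin{proof}
By induction on $Q$, the entry $V(Q,j)$ is the least error on $Q$ of a tree model with at most $j$ leaves. By Lemma~\ref{lem:refine}, an optimal $k$-piece model agrees on the grid with a tree model of the stated size. Deleting cuts that have no data on one side leaves at most $N$ leaves. Hence the returned loss is at most $\opt_k$. The algorithm solves $O(N^{2d})$ least squares problems and makes $O(N^{2d+3})$ comparisons.
\end{proof}

\subsection{Optimality Gap Analysis}

\begin{theorem}[Optimal Exponent]\label{thm:opt}
Let $\alpha^*(d)$ be the infimum of the $\alpha$ for which some randomized polynomial-time algorithm finds a model with $O(k^\alpha)$ pieces and loss at most $\opt_k$. Unless $\mathrm{NP}=\mathrm{RP}$, for all sufficiently large $d$ and every $p$,
\[
\sqrt d/60\le\alpha^*(d)\le\sqrt d .
\]
The lower bound persists if the loss may be $C\cdot\opt_k+\epsilon_{d,p}$, where $C\ge1$ is any constant and $\epsilon_{d,p}>0$ depends only on $d$ and $p$.
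\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:dp}. For the lower bound, take $\epsilon$ from Theorem~\ref{thm:main}, and put $\epsilon_{d,p}=4^{-p-1}\epsilon/2$ and $\delta=\epsilon_{d,p}/C$. The reduction can make $k$ exceed any constant. An algorithm with $\alpha<\sqrt d/60$ would then find, on YES instances, a $k^{\sqrt d/60}$-piece model with $\err\le\epsilon$. This can be checked, and no such model exists on NO instances. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

The hard distributions can be sampled efficiently, so the lower bound also holds for agnostic learners that receive random examples. We finally turn to the objective of \cite{lsx}, in which the disjoint pieces must cover the data.

\begin{corollary}[Penalized Regression]
For every $\eta>0$ there is a $d$ such that, for every $p$, minimizing
\[
\#\{\text{pieces of }f\}+\sum_{i=1}^N(f(x_i)-y_i)^2
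\]
over a list of $N$ labeled points in $\R^d$ is hard to approximate within $N^{1-\eta}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:exact} with $\alpha=d^{c_0}>1/\eta$ and $k$ large, and draw $N=\lceil k^\alpha\log^2k\rceil$ examples.

In the YES case, take the boxes of Theorem~\ref{thm:lift}(a), with value $1$. Add their translates by $\pm1,\dots,\pm(p+1)$ along each anchor coordinate, with value $0$. Distinct original boxes differ by at least $2p+3$ in a coordinate that both fix, so all these boxes are disjoint. They cover and fit the data, and the objective is $O(k)$.

In the NO case, the events $|f(x)-y|\ge2^{-p-1}$ for $k^\alpha$-piece models $f$ form a class of VC dimension $O(k^\alpha\log k)$. Indeed, they are given by a fixed Boolean formula in $O(k^\alpha)$ polynomial inequalities of bounded degree. By uniform convergence, with high probability each such event holds on at least $\epsilon N/2$ examples. So every model has objective at least $k^\alpha$. The ratio between the two cases is $\Omega(k^{\alpha-1})$, which exceeds $N^{1-\eta}$.
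\end{proof}

\section{Conclusion and Future Work}

Unless $\mathrm{NP}=\mathrm{RP}$, an efficient learner that competes with $k$ disjoint axis-aligned pieces in dimension $d$, and keeps its own pieces disjoint, needs $k^{\Theta(\sqrt d)}$ of them. Optimal decision trees attain this order. The constant-factor approximation available in the plane degrades to $N^{1-\eta}$ in high fixed dimension.

Three questions remain. Our reductions are randomized, because of the tables $Z_P$. The constant in the exponent is undetermined, and our lower bounds are informative only for large $d$. Finally, the hard instances use boxes that do not tile the space, so the optimal exponent against $k$-piece tilings may be smaller.

\begin{thebibliography}{99}

\bibitem{lsx} Lokshtanov, D., Suri, S., \& Xue, J. (2021). Efficient algorithms for least square piecewise polynomial regression. In \textit{European Symposium on Algorithms}, 63:1--63:15.

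\bibitem{donoho} Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \textit{Annals of Statistics}, 25(5).

\bibitem{cg} Chatterjee, S., \& Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. \textit{Annals of Statistics}, 49(5).

\bibitem{behw} Blumer, A., Ehrenfeucht, A., Haussler, D., \& Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \textit{Journal of the ACM}, 36(4).

\bibitem{dlv} Diakonikolas, I., Li, J., \& Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. \textit{arXiv preprint arXiv:2003.11086}.

\bibitem{py} Paterson, M. S., \& Yao, F. F. (1992). Optimal binary space partitions for orthogonal objects. \textit{Journal of Algorithms}, 13(1).

\bibitem{hst} Hershberger, J., Suri, S., \& T\'oth, C. D. (2005). Binary space partitions of orthogonal subdivisions. \textit{SIAM Journal on Computing}, 34(6).

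\bibitem{dms} Dumitrescu, A., Mitchell, J. S. B., \& Sharir, M. (2004). Binary space partitions for axis-parallel segments, rectangles, and hyperrectangles. \textit{Discrete \& Computational Geometry}, 31(2).

\bibitem{abfkp} Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. R., \& Pitassi, T. (2008). The complexity of properly learning simple concept classes. \textit{Journal of Computer and System Sciences}, 74(1).

\bibitem{hirahara} Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. In \textit{Symposium on Foundations of Computer Science}.

\bibitem{rttv} Reingold, O., Trevisan, L., Tulsiani, M., \& Vadhan, S. (2008). Dense subsets of pseudorandom sets. In \textit{Symposium on Foundations of Computer Science}.

\bibitem{dmr} Dinur, I., Mossel, E., \& Regev, O. (2009). Conditional hardness for approximate coloring. \textit{SIAM Journal on Computing}, 39(3).

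\bibitem{moo} Mossel, E., O'Donnell, R., \& Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \textit{Annals of Mathematics}, 171(1).

\bibitem{bk} Bansal, N., \& Khot, S. (2009). Optimal long code test with one free bit. In \textit{Symposium on Foundations of Computer Science}.

\bibitem{jones} Jones, C. (2016). A noisy-influence regularity lemma for Boolean functions. \textit{arXiv preprint arXiv:1610.06950}.

\bibitem{kaiser} Kaiser, T. (1997). Transversals of $d$-intervals. \textit{Discrete \& Computational Geometry}, 18(2).

\bibitem{cmy} Chase, Z., Moran, S., \& Yehudayoff, A. (2023). Stability and replicability in learning. In \textit{Symposium on Foundations of Computer Science}.

\bibitem{feige} Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \textit{Journal of the ACM}, 45(4).

\bibitem{dkkms} Dinur, I., Khot, S., Kindler, G., Minzer, D., \& Safra, M. (2018). Towards a proof of the 2-to-1 games conjecture? In \textit{Symposium on Theory of Computing}.

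\bibitem{kms} Khot, S., Minzer, D., \& Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. \textit{Annals of Mathematics}, 198(1).

\bibitem{almss} Arora, S., Lund, C., Motwani, R., Sudan, M., \& Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \textit{Journal of the ACM}, 45(3).

\bibitem{raz} Raz, R. (1998). A parallel repetition theorem. \textit{SIAM Journal on Computing}, 27(3).

\bibitem{mossel} Mossel, E. (2010). Gaussian bounds for noise correlation of functions. \textit{Geometric and Functional Analysis}, 19(6).

\bibitem{khot} Khot, S. (2002). On the power of unique 2-prover 1-round games. In \textit{Symposium on Theory of Computing}.

\end{thebibliography}
\end{document}
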